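# A Sharp Square-Root Law for Distributed Load Frequency Control with Nonsmooth Costs under Slow Ramps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed controller of Wang, Liu, Zhao, Ma and Wei restores the nominal frequency after a step disturbance, even when regulation costs are nonsmooth. This work asks how far the frequency deviates when the injections keep changing at a rate of at most $\varepsilon$. We use their linearized network with capacity and line limits, started in steady state, with injections in a compact strictly feasible set. For separable convex costs, the deviation is $O(\sqrt\varepsilon)$ uniformly in time, and the constant depends on the costs only through their range. This order is attained if the sum of the nodal prices jumps inside the set. It is not attained if the prices are unique throughout the set. Without line limits, the worst averaged system frequency deviation is asymptotic to $\sqrt{2J\varepsilon}/\bar D$, where $\bar D$ is the mean damping and $J$ is the largest price jump, assumed to occur inside the set. The proof rests on a monotonicity formula obtained by centering the Lyapunov function at the trajectory's own past.

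## 1. Introduction

Wind and solar output changes continually, so a frequency controller must follow ramps as well as reject steps. Flexible loads can provide this service, and they are often paid by tiered tariffs. A load at a tier boundary does not move until the price has crossed the gap between two tiers. If no other load can respond, the imbalance grows during the crossing. It is natural to ask how much frequency deviation this causes.

Primal-dual load frequency control is developed in [2, 3] for differentiable costs. In [1], the projected output feedback of [4] is coupled with the swing dynamics, and convergence is proved for nonsmooth strictly convex costs and constant injections. Varying injections are treated in [5] by an internal model, with smooth costs. In [6, 7, 8], tracking bounds are derived from contraction or exponential stability, which makes the error proportional to the rate of change of the data. In [9], averaged residuals are bounded without strong convexity, in terms of the motion of the optimizer. These bounds require a slowly moving equilibrium, whereas under a tiered tariff the equilibrium price can jump however slow the ramp is. Convergence after steps does not settle the question either, since a stable saturated loop can have several responses to one periodic input [10].

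This work determines the worst-case order of the deviation for the controller of [1], started in steady state and driven by strictly feasible injections with ramp rate at most $\varepsilon$. We prove an $O(\sqrt\varepsilon)$ bound on frequency deviations and line overloads. It needs neither strict convexity nor uniqueness or continuity of the equilibrium. We then show that price jumps are what produces this order. For networks without line limits, we find the exact constant for the averaged system frequency. It does not depend on inertia or topology.

The main tool is a new monotonicity formula built from the Lyapunov function of [1]. Its exponential weight plays the role of a Zames–Falb multiplier [11]. The formula is combined with a rigidity argument in the spirit of work on products of projections [12], and with the stopping-distance idea behind Landau's inequality [13]. A mechanical analogue of the stuck loads is integral control with Coulomb friction [14].

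Section 2 gives the notation and the network model. Section 3 recalls the controller and defines the tracking error. Section 4 proves the upper and lower bounds. Section 5 works out two examples, and Section 6 concludes.

## 2. Problem Description

### 2.1. Preliminaries and notations

#### 2.1.1. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector and $[\cdot]_+$ for the positive part. Given two states, $\Delta q$ is the value of a quantity $q$ at the first minus its value at the second. The letter $K$ denotes a constant that may change from line to line. Relations involving derivatives or subgradients along a trajectory hold almost everywhere.

#### 2.1.2. Preliminaries

For a convex function $f$, the Clarke gradient $\partial f$ is the usual subdifferential, and it is monotone. For a closed convex set $\Omega$, let $\mathcal P_\Omega$ be the projection and $N_\Omega$ the normal cone. We use the standard facts

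$$
x-\mathcal P_\Omega(x)\in N_\Omega(\mathcal P_\Omega(x)),\qquad 
\nabla\tfrac12\|x-\mathcal P_\Omega(x)\|^2=x-\mathcal P_\Omega(x). \tag{1}
$$

### 2.2. Network model

Consider a connected network of $n$ buses with incidence matrix $C$, a positive diagonal matrix $B$ of line parameters, and Laplacian $L=CBC^{\rm T}$. The model of [1] is

$$
\dot\theta=\omega,\qquad M\dot\omega=p-P-D\omega-L\theta . \tag{2}
$$

Here $p$ is the injection and $P$ the controllable load, denoted by $P^m$ and $P^l$ in [1]. The matrix $D$ is positive diagonal. The diagonal matrix $M$ is positive at generator buses and zero at load buses. Thus the generator frequencies $\omega_g$ are states, and the other frequencies are linear functions of $(\theta,P,p)$. The angle vector $\theta$ is taken modulo $\mathbf 1$.

For $t\le0$, the injection is constant and the closed loop rests at an equilibrium. Afterwards the injection varies arbitrarily, subject to $|p_j(t)-p_j(s)|\le\varepsilon|t-s|$ at every bus, where $\varepsilon>0$. We call the resulting motion an *$\varepsilon$-trajectory*. It is defined for all real $t$.

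## 3. Problem Formulation

### 3.1. Optimization problem

For a given injection $p$, the load control problem is

$$
\min_{P,\phi}\ f(P)=\sum_j f_j(P_j)\quad\text{s.t.}\quad P+L\phi=p,\quad P\in\Omega,\quad A\phi\le c. \tag{3}
$$

The set $\Omega=\prod_j\Omega_j$ is a product of compact intervals, and $\phi$ is the virtual phase angle. Each row of $A$ is plus or minus a row of $C^{\rm T}$ and describes one line limit. The matrix $A$ may be empty. By *the network* we mean $(L,M,D,A)$.

**Assumption 1.** Each $f_j:\mathbb R\to\mathbb R$ is convex, and is differentiable at the endpoints of $\Omega_j$.

**Assumption 2.** The injection stays in a compact set $\mathcal U$. There is $\varrho>0$ such that (3) remains feasible when $p\in\mathcal U$ and $c$ are each perturbed by a vector of norm at most $\varrho$.

**Remark 1.** Piecewise linear tariffs are allowed. The endpoint condition can always be arranged by redefining $f_j$ outside $\Omega_j$. This leaves (3) unchanged and only fixes the subgradient used by a saturated load.

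### 3.2. Controller

In vector form, the controller of [1] is

$$
\begin{aligned}
\dot d&=-d+P+\omega-g-z-\mu, & P&=\mathcal P_\Omega(d),\quad g\in\partial f(P),\\
\dot\mu&=z, & z&=P-p+L\phi,\\
\dot\phi&=-L(\mu+z)-A^{\rm T}\eta,\\
\dot\varphi&=-\varphi+\eta+A\phi-c, & \eta&=[\varphi]_+ .
\end{aligned}\tag{4}
$$

The sum $\mathbf 1^{\rm T}\phi$ is conserved, and we set it to zero. Under Assumption 1, the map $d\mapsto\partial f(\mathcal P_\Omega(d))$ is bounded and maximal monotone. All other terms are globally Lipschitz. Hence the closed loop has a unique global solution, which is locally Lipschitz [16, Chapter III].

Define the state, the output and their difference by

$$
x=(\theta,\omega_g,d,\mu,\phi,\varphi),\qquad y=(\theta,\omega_g,P,\mu,\phi,\eta),\qquad \nu=x-y .
$$

Put $\gamma=g+d-P$ and $\xi=\varphi-\eta$. By (1), we have $\gamma\in\partial f(P)+N_\Omega(P)$, $\xi\le0$ and $\eta^{\rm T}\xi=0$. For any two states, every bus $j$ and every line limit $e$,

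$$
\Delta\gamma_j\,\Delta P_j\ge\Delta(d_j-P_j)\,\Delta P_j\ge0,\qquad \Delta\xi_e\,\Delta\eta_e\ge0 . \tag{5}
$$

Rearranging (2) and (4) gives

$$
\begin{aligned}
\gamma+\mu&=\omega-z-\dot d, & L\mu+A^{\rm T}\eta&=-Lz-\dot\phi,\\
A\phi-c-\xi&=\dot\varphi, & L(\theta-\phi)&=-z-D\omega-M\dot\omega .
\end{aligned}\tag{6}
$$

Summing the last relation over the buses yields

$$
\mathbf 1^{\rm T}D\omega=-\frac{d}{dt}\,\mathbf 1^{\rm T}(\mu+M\omega). \tag{7}
$$

At an equilibrium, $z=\omega=0$ and (6) reduces to $\theta=\phi$ and the KKT conditions of (3). Conversely, every KKT point gives an equilibrium. We call $-\mu$ the vector of *nodal prices*. Relation (7) is the familiar link between price and integrated frequency; see [15] for a recent use of such a link.

### 3.3. Tracking error

We measure frequency deviation, local imbalance and physical line overload together:

$$
\operatorname{err}(t)=\|\omega(t)\|+\|z(t)\|+\big\|[A\theta(t)-c]_+\big\| .
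$$

Let $\operatorname{Err}(\varepsilon)$ be the supremum of $\operatorname{err}(t)$ over all times and all $\varepsilon$-trajectories with injections in $\mathcal U$. Let $\operatorname{Err}_\omega(\varepsilon)$ be the same supremum of $\|\omega(t)\|$.

## 4. Tracking and Sharpness

We first construct a measure of speed that can grow only at a rate of order $\varepsilon$. We then show that a large speed forces a large displacement, which gives the upper bounds. The lower bounds come last.

### 4.1. Monotonicity

On the common space of states and outputs, use the inner product $\langle\cdot,\cdot\rangle$ with norm

$$
|y|^2=\theta^{\rm T}L\theta+\omega^{\rm T}M\omega+\|P\|^2+\|\mu\|^2+\|\phi\|^2+\|\eta\|^2 .
$$

For a state $x$ and any output $y'$, define

$$
V(x,y')=\tfrac12|y-y'|^2+\langle\nu,y-y'\rangle=\tfrac12|x-y'|^2-\tfrac12|\nu|^2 .
$$

By (1), $\langle\nu,y-y'\rangle\ge0$ and $\nabla_xV=y-y'$. When $y'$ is an equilibrium output, this is the Lyapunov function of [1].

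For two states, each with its own injection, put

$$
Q=\Delta\gamma^{\rm T}\Delta P+\Delta\xi^{\rm T}\Delta\eta+\|\Delta z\|^2+\Delta\omega^{\rm T}D\,\Delta\omega .
$$

By (5), every scalar summand of $Q$ is nonnegative. Substitute (2) and (4) in $\langle\Delta\dot x,\Delta y\rangle$ and use $\Delta P+L\Delta\phi=\Delta z+\Delta p$. The coupling terms cancel, leaving

$$
\langle\Delta\dot x,\Delta y\rangle=-Q+\Delta p^{\rm T}(\Delta\omega-\Delta z-\Delta\mu).
$$

Also by (5), $0\le\langle\Delta\nu,\Delta y\rangle\le\Delta\gamma^{\rm T}\Delta P+\Delta\xi^{\rm T}\Delta\eta$. Young's inequality therefore gives

$$
\langle\Delta\dot x,\Delta y\rangle+\tfrac12\langle\Delta\nu,\Delta y\rangle\le-\tfrac12Q-\Delta p^{\rm T}\Delta\mu+K\|\Delta p\|^2 . \tag{8}
$$

This inequality pairs $\Delta\dot x$ with $\Delta y$ rather than $\Delta x$. The usual proof that a monotone flow has nonincreasing speed is thus unavailable. We replace the speed by an average over the past.

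Let $k(\tau)=e^{-\tau/2}/16$, so that $\int_0^\infty k(\tau)\tau^2d\tau=1$. Write $Q(t,s)$ for $Q$ evaluated at the states at times $t$ and $s$. Define

$$
\sigma(t)^2=2\int_{-\infty}^t k(t-s)\,V(x(t),y(s))\,ds,\qquad H(t)=\int_{-\infty}^t k(t-s)\,Q(t,s)\,ds,
$$

with $\sigma\ge0$, and let $S(t)=\max_{s\le t}\sigma(s)$.

**Lemma 1.** Under Assumption 1, every $\varepsilon$-trajectory satisfies the following inequalities, with constants that depend only on the network.

1. $\dfrac{d}{dt}\sigma^2\le-H+K\varepsilon(\sigma+\varepsilon)$.
2. $\|\omega(t)\|+|\dot x(t)|\le K_0\,(S(t)+\varepsilon)$.

*Proof.* 1) Write $U(t,s)=V(x(t),y(s))$. This function is locally Lipschitz and vanishes at $s=t$. Its derivative in the first argument is $U_1(t,s)=\langle\dot x(t),y(t)-y(s)\rangle$. Since $k'=-k/2$, differentiation gives

$$
\frac{d}{dt}\frac{\sigma^2}{2}=\int_{-\infty}^t k(t-s)\big[U_1(t,s)-\tfrac12U(t,s)\big]ds .
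$$

Integration by parts gives

$$
0=\int_{-\infty}^t k(t-s)\big[U_1(s,t)+\tfrac12U(s,t)\big]ds .
$$

We add these identities. We have $U_1(t,s)+U_1(s,t)=\langle\Delta\dot x,\Delta y\rangle$. Moreover,

$$
U(s,t)-U(t,s)=\langle\nu(s),y(s)-y(t)\rangle-\langle\nu(t),y(t)-y(s)\rangle\le\langle\Delta\nu,\Delta y\rangle,
$$

because the two inner products are nonnegative and their sum is $\langle\Delta\nu,\Delta y\rangle$. Hence the sum of the brackets is at most the right side of (8).

Finally, $\|\Delta p\|\le\sqrt n\,\varepsilon(t-s)$. So $\int k\|\Delta p\|^2ds\le n\varepsilon^2$, and Cauchy–Schwarz gives $\int k|\Delta p^{\rm T}\Delta\mu|\,ds\le\sqrt n\,\varepsilon\sigma$. This proves 1).

2) Since $V(x,y')\ge\frac12|y-y'|^2$,

$$
\int_0^1|y(t)-y(t-\tau)|\,d\tau\le K\sigma(t). \tag{9}
$$

Let $w=(\theta,\omega_g,\mu,\phi)$. Its derivative is a linear function of $(y,p)$. Integrate the identity

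$$
\tau\dot w(t)=w(t)-w(t-\tau)+\int_{t-\tau}^t\big(\dot w(t)-\dot w(s)\big)ds
$$

over $\tau\in[0,1]$ and apply (9). This gives $|\dot w|\le K(\sigma+\varepsilon)$, which bounds $L\omega$, $z$ and $M\dot\omega$. By (7), it also bounds $\mathbf 1^{\rm T}D\omega$, and hence $\omega$.

Now let $q$ be a coordinate of $d$ or $\varphi$, and let $I$ be the interval onto which it is projected. Its equation has the form

$$
\dot q\in-\Gamma(q)+u .
$$

For $q=d_j$, we include in $\Gamma$ the terms in $P_j$ that come from $z_j$ and, at a load bus, from $\omega_j$. Then $\Gamma$ is monotone, and it is affine with slope one on each component of $\mathbb R\setminus I$. The input $u$ is affine in $(w,p)$. It is therefore $\ell$-Lipschitz on $(-\infty,t]$, with $\ell=K(S(t)+\varepsilon)$.

By monotonicity, $[q(s)-q(s-h)]_+$ has derivative at most $\ell h$. Integrating, dividing by $h$ and letting $h\downarrow0$, we obtain

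$$
[\dot q(s_2)]_+\le[\dot q(s_1)]_++\ell(s_2-s_1),\qquad s_1<s_2\le t .
$$

Let $b$ be the essential supremum of $[\dot q]_+$ on $(-\infty,t]$, which is finite. Suppose $b>12\ell$, and choose $s_2$ with $\dot q(s_2)\ge3b/4$. Then $\dot q\ge b/2$ on $[s_2-3,s_2]$. There $q$ passes each endpoint of $I$ at most once. So on some open subinterval of length one, $q$ stays either inside $I$ or outside $I$.

Outside $I$ we have $\ddot q=-\dot q+\dot u$. This gives $b/2\le e^{-1}b+\ell$, which contradicts $b>12\ell$. Inside $I$, the variable $q$ is a coordinate of $y$, and (9) gives $b\le KS(t)$. Thus $b\le K(S(t)+\varepsilon)$ in all cases. The same argument bounds $[-\dot q]_+$. ∎

### 4.2. Tracking

A small increase in speed does not by itself exclude fast circulation in a bounded region. The next lemma excludes it.

Call a vector $v=(v_\theta,v_\omega,v_P,v_\mu,v_\phi,v_\eta)$ a *drift direction* if

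$$
v_\omega=0,\qquad v_P=-Lv_\theta=-Lv_\phi,\qquad Lv_\mu+A^{\rm T}v_\eta=0 .
$$

For such a vector, substitution of (2) and (4) gives

$$
\langle\dot x,v\rangle=-v_P^{\rm T}\gamma+v_\mu^{\rm T}(P-p)-(Av_\phi)^{\rm T}\eta-v_\eta^{\rm T}(\xi+c). \tag{10}
$$

**Lemma 2.** There is $\delta\in(0,1)$, depending only on the network, with the following property. Consider an $\varepsilon$-trajectory under Assumption 1 and a time $t_1$ with $\sigma(t_1)=S(t_1)=:S\ge\varepsilon/\delta^2$. Put $T=\delta S/\varepsilon$. Then

$$
|y(t_1)-y(t_1-T)|\ge\frac{ST}{2}=\frac{\delta S^2}{2\varepsilon}. \tag{11}
$$

*Proof.* Suppose there are counterexamples with $\delta_m\to0$. The costs, the limits and the injections may depend on $m$, but the network is fixed.

Divide all signals by $S$. This gives a trajectory for the costs $S^{-2}f_j(S\,\cdot)$ and the limits $\Omega/S$ and $c/S$. Shift time so that the window is $[0,T_m]$. Then $T_m\to\infty$ and $\varepsilon_mT_m=\delta_m\to0$. On $(-\infty,T_m]$ we have $\sigma\le\sigma(T_m)=1$ and $\|\omega\|+|\dot x|\le K$. Integrating part 1 of Lemma 1 shows that

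$$
\sigma\to1\ \text{ uniformly on }[-T_m,T_m],\qquad \int_{-T_m}^{T_m}H\,dt\to0 . \tag{12}
$$

We omit the index $m$ on the signals.

*Step 1: locally, the motion is uniform.* Take any $t_m\in[0,T_m]$. Along a subsequence, the increments of $x(t_m+\cdot)$ and $y(t_m+\cdot)$ converge locally uniformly on $(-\infty,0]$. So do the bounded, uniformly Lipschitz signals $\omega$, $z$, $M\dot\omega$, $\dot\phi$ and $\dot\varphi$. The increments of $p$ tend to zero.

By (12), $z$ and $\omega$ are constant in the limit. By (5) and (12), each projected coordinate $i$ satisfies $\Delta\nu_i\Delta y_i=0$ for all pairs of times. A planar set in which any two points share a coordinate lies on a horizontal or a vertical line. Hence either $\nu_i$ or $y_i$ is constant.

It follows that $\theta$ and $\mu$ are affine in time, and that $P+L\theta$ and $P+L\phi$ are constant. So $P$ and $\phi$ are affine, and $L\mu+A^{\rm T}\eta$ is constant. If $\eta_e$ is not constant, then $\xi_e$ is constant, and $\ddot\eta_e=(A\dot\phi)_e$ is constant. Since $\dot\eta_e$ is bounded on a half-line, $\eta_e$ is affine as well.

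Thus there is a drift direction $v$ such that, locally uniformly in $\tau\ge0$,

$$
y(t_m)-y(t_m-\tau)\to\tau v . \tag{13}
$$

The same limit holds for $x$ in every coordinate in which $v$ is nonzero.

We also have $|v|=1$. Indeed, $\sigma^2$ differs from $\int k|\Delta y|^2ds$ by at most $2H$. Average over $[t_m-1,t_m]$ and use (12), (13) and dominated convergence.

*Step 2: the direction does not turn.* Pass to a subsequence for which Step 1 applies with $t_m=0$, and let $v$ be its direction. Fix a small $r\in(0,1/4)$, specified below. We claim that, for large $m$,

$$
|y(t)-y(t-1)-v|<r\qquad\text{for all }t\in[0,T_m]. \tag{14}
$$

Otherwise, along a subsequence, there is a first time $t_m$ at which equality holds. Step 1 gives a unit direction $v'$ at these times, with $|v'-v|=r$.

Put $\psi=\langle\dot x,v\rangle$. Apart from $p$, each variable in (10) is multiplied in $Q$ by a partner. By (6), the partners are as follows.

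| Variable in (10) | Present only if | Partner in $Q$ |
|---|---|---|
| $\gamma_j$ | $v_{P,j}\ne0$ | $P_j$ |
| $P_j$ | $v_{\mu,j}\ne0$ | $\gamma_j=-\mu_j+O(1)$ |
| $\eta_e$ | $(Av_\phi)_e\ne0$ | $\xi_e=(A\phi)_e-c_e+O(1)$ |
| $\xi_e$ | $v_{\eta,e}\ne0$ | $\eta_e$ |

Up to a constant and a bounded term, the partner of each variable that is present is a linear function of $y$ that does not vanish at $v$. Choose $r$ so that these finitely many linear functions keep their sign and at least half their size on the ball of radius $r$ about $v$.

Now sum unit increments, using (13) at time zero for the increments at negative times. We find $\tau_0$, independent of $m$, such that for large $m$ each of these partners changes by at least one between $t-\tau$ and $t$, whenever $t\in[0,t_m]$ and $\tau\in[\tau_0,\tau_0+1]$. The corresponding variable then changes by at most $Q(t,t-\tau)$. Consequently,

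$$
\int_{\tau_0}^{\tau_0+1}\!\!\int_0^{t_m}|\psi(t)-\psi(t-\tau)|\,dt\,d\tau\le K\int_0^{T_m}H\,dt+K\varepsilon_mT_m\to0 ,
$$

where $K$ may depend on $v$ and $\tau_0$. Without the absolute value, the inner integral equals

$$
\langle x(t_m)-x(t_m-\tau),v\rangle-\langle x(0)-x(-\tau),v\rangle .
$$

By the choice of $r$, the vector $v'$ is nonzero in every projected coordinate in which $v$ is nonzero. By Step 1, the last expression therefore tends to $\tau(\langle v',v\rangle-1)=-\tau r^2/2$, uniformly in $\tau\in[\tau_0,\tau_0+1]$. This contradiction proves (14).

Summing (14) gives $|y(T_m)-y(0)|\ge(1-r)T_m-K$. Hence (11) holds for large $m$, contrary to the choice of the counterexamples. ∎

Let $R(t)$ be the diameter of $\{y(s):s\le t\}$, and let $G=\max_\Omega f-\min_\Omega f$.

**Theorem 3.** Let Assumption 1 hold.

1. Every $\varepsilon$-trajectory satisfies
$$
\operatorname{err}(t)\le K\big(\varepsilon+\sqrt{\varepsilon R(t)}\big),
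$$
where $K$ depends only on the network.

Let Assumption 2 hold as well.

2. There are $K$ and $\varepsilon_0>0$, independent of the costs, such that
$$
\operatorname{Err}(\varepsilon)\le K\sqrt{(1+G)\,\varepsilon}\qquad\text{whenever }(1+G)\varepsilon\le\varepsilon_0 .
$$
3. If the equilibrium nodal prices are unique for every $p\in\mathcal U$, then $\operatorname{Err}(\varepsilon)=o(\sqrt\varepsilon)$.
4. Suppose the costs are strongly convex, and the equilibrium output is a single-valued $\alpha$-Hölder function of $(p,c)$ near $\mathcal U\times\{c\}$, with $0<\alpha\le1$. Then $\operatorname{Err}(\varepsilon)=O(\varepsilon^{1/(2-\alpha)})$.

*Proof.* 1) Take a time at which the maximum defining $S(t)$ is attained. Either $S(t)<\varepsilon/\delta^2$ or Lemma 2 applies there. In both cases,

$$
S(t)\le\varepsilon/\delta^2+\sqrt{2\varepsilon R(t)/\delta}. \tag{15}
$$

By (6) and $\xi\le0$, we have $A\theta-c\le A(\theta-\phi)+\dot\varphi$, and hence $\operatorname{err}\le K(\|\omega\|+|\dot x|)$. Part 2 of Lemma 1 completes the proof.

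2) In this part, $K$ may depend on the network, $\Omega$, $\mathcal U$ and $\varrho$. Consider a time at which $\|\omega\|+|\dot x|\le\varrho/2$. Then $P$, $\phi$, $\theta$ and $\omega$ are bounded by $K$.

Put $p'=p-\varrho\mu/\|\mu\|$ and $c'=c-\varrho\eta/\|\eta\|$, with $0/0=0$. By Assumption 2, there is a feasible point $(P',\phi')$ for $(p',c')$, and we take $\mathbf 1^{\rm T}\phi'=0$. We have $P'-P=p'-p-z-L(\phi'-\phi)$. Convexity, (6) and $\eta^{\rm T}\xi=0$ give

$$
\begin{aligned}
G\ge\gamma^{\rm T}(P'-P)&\ge-\mu^{\rm T}(p'-p-z)-\eta^{\rm T}A(\phi'-\phi)-K\\
&\ge-\mu^{\rm T}(p'-p-z)-\eta^{\rm T}(c'-c-\dot\varphi)-K\\
&\ge\tfrac{\varrho}{2}\big(\|\mu\|+\|\eta\|\big)-K .
\end{aligned}
$$

Therefore $R(t)\le K(1+G)$ as long as $K_0(S(t)+\varepsilon)\le\varrho/2$. During that period, (15) gives $S(t)\le K\sqrt{(1+G)\varepsilon}$. For small $\varepsilon_0$, this implies $K_0(S(t)+\varepsilon)\le\varrho/4$. Since $S$ is continuous and $S(0)=0$, the period never ends. This proves 2).

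From now on the costs are fixed. For small $\varepsilon$, we have shown that

$$
\|\omega\|+|\dot x|\le K\sqrt\varepsilon,\qquad |x|\le K, \tag{16}
$$

where the bounds on $d$ and $\varphi$ follow from (6). The graph of $\partial f$ is closed. Hence, as $\varepsilon\to0$, every limit point of pairs $(x(t),p(t))$ consists of an equilibrium and its injection.

3) Suppose the claim fails. Then there are $\varepsilon_m\to0$ and windows as in Lemma 2, with $S_m/\sqrt{\varepsilon_m}$ bounded above and away from zero. Rescale each window to $[0,1]$. The rescaled states are uniformly Lipschitz, and each $p_j$ varies by at most $\delta S_m\to0$.

A subsequence thus converges uniformly to a Lipschitz path $\hat x(s)$ of equilibria for a single injection in $\mathcal U$. By (11), $\hat y(1)\ne\hat y(0)$.

Fix $s$ and put $v=\hat y(s)-\hat y(0)$. This is a drift direction, and $v_\mu=0$ because the prices are unique. The right side of (10) vanishes at the equilibrium $\hat x(0)$. Subtracting this value, we get along each trajectory

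$$
\langle\dot x,v\rangle=-v_P^{\rm T}\big(\gamma-\hat\gamma(0)\big)-(Av_\phi)^{\rm T}\big(\eta-\hat\eta(0)\big)-v_\eta^{\rm T}\big(\xi-\hat\xi(0)\big).
$$

Here $Av_\phi=\hat\xi(s)-\hat\xi(0)$. When $x$ is near $\hat x(s)$, the nonzero entries of $v_P$, $Av_\phi$ and $v_\eta$ have the signs of the corresponding entries of $P-\hat P(0)$, $\xi-\hat\xi(0)$ and $\eta-\hat\eta(0)$. So (5) gives $\langle\dot x,v\rangle\le0$ there.

Passing to the limit, $\langle\hat x'(s),\hat y(s)-\hat y(0)\rangle\le0$ for almost every $s$. The left side is the derivative of $V(\hat x(s),\hat y(0))$, which starts at zero. Hence $\hat y$ is constant, a contradiction.

4) It suffices to bound $S$ in the situation of Lemma 2, since otherwise $S<\varepsilon/\delta^2$. At almost every time in the window, define

$$
\mu'=\mu-L^\dagger(L\mu+A^{\rm T}\eta),\qquad P'=\arg\min_{\tilde P\in\Omega}\big(f(\tilde P)+\mu'^{\rm T}\tilde P\big),
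$$

where $L^\dagger$ is the pseudoinverse. By (6), $\mu'-\mu$ and $\mu'+\gamma$ are $O(S)$. Strong convexity then gives $P'-P=O(S)$.

The vector $(\phi,0,P',\mu',\phi,\eta)$ is the equilibrium output for the data $(P'+L\phi,\ A\phi-\xi)$. It lies within $KS$ of $y$, and these data lie within $KS$ of $(p,c)$. The injection varies by at most $KS$ over the window. Therefore (11) gives $\delta S^2/(2\varepsilon)\le KS^\alpha$, which proves 4). ∎

**Remark 2.** For $\alpha=1$, part 4 gives the linear order known from contraction arguments [6, 8], here with capacity and line limits present. Part 2 is uniform in the number of tiers, their widths and their slopes, for a given $G$. Its constant is not explicit, because Lemma 2 uses compactness.

### 4.3. Sharpness

For a window length $W$, define the averaged system frequency and the mean damping by

$$
\omega_W(t)=\frac1W\int_{t-W}^t\frac{\sum_jD_j\omega_j(s)}{\sum_jD_j}\,ds,\qquad \bar D=\frac1n\sum_jD_j .
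$$

Without line limits, all buses have the same price at an equilibrium. For each $p\in\mathcal U$, its possible values form a compact *price interval*.

**Theorem 4.** Let Assumptions 1 and 2 hold.

1. If two equilibria for an interior point $p_0$ of $\mathcal U$ have different nodal prices, then $\operatorname{Err}(\varepsilon)=\Theta(\sqrt\varepsilon)$. If the sums of their nodal prices differ, then also $\operatorname{Err}_\omega(\varepsilon)=\Theta(\sqrt\varepsilon)$.
2. Suppose there are no line limits. Let the largest length $J>0$ of a price interval over $\mathcal U$ be attained at an interior point $p_0$. If $W\to\infty$ and $W\sqrt\varepsilon\to0$ as $\varepsilon\to0$, then
$$
\sup|\omega_W(t)|=(1+o(1))\,\frac{\sqrt{2J\varepsilon}}{\bar D}. \tag{17}
$$
The supremum is over all times and all $\varepsilon$-trajectories with injections in $\mathcal U$. It is attained asymptotically by a uniform ramp through $p_0$.

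*Proof.* 1) The upper bounds follow from Theorem 3. Let $x^0$ and $x^1$ be the two equilibria. Choose a vector $a$ with entries in $[-1,1]$ such that $\beta=a^{\rm T}(\mu^0-\mu^1)>0$. If the sums differ, take $a=\pm\mathbf 1$.

Start at $x^0$ and apply $p(t)=p_0+\varepsilon ta$ until $t_*=b/\sqrt\varepsilon$, where $b$ is a constant. Hold $p$ fixed afterwards. For small $\varepsilon$, this injection stays in $\mathcal U$. Inequality (8), with $x^1$ as the second state, gives on $[0,t_*]$

$$
\frac{d}{dt}V(x(t),y^1)\le-\varepsilon t\,a^{\rm T}(\mu(t)-\mu^1)+K\varepsilon^2t^2 .
$$

If $a^{\rm T}(\mu(t)-\mu^1)\ge\beta/2$ throughout $[0,t_*]$, then

$$
0\le V(x^0,y^1)-\beta b^2/4+Kb^3\sqrt\varepsilon .
$$

This is false for a large fixed $b$ and small $\varepsilon$. Hence $a^{\rm T}\mu$ changes by at least $\beta/2$ within time $t_*$.

Since $\dot\mu=z$, it follows that $\sup\|z\|\ge\sqrt\varepsilon/K$. If $a=\pm\mathbf 1$, then (7) gives $\beta/2\le K(1+t_*)\sup\|\omega\|$. This proves 1).

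2) Let $\pi=-\mathbf 1^{\rm T}\mu/n$ be the mean price. Then $\dot\pi=\mathbf 1^{\rm T}(p-P)/n$. By (7) and (16),

$$
\bar D\,\omega_W(t)=\frac{\pi(t)-\pi(t-W)}{W}+o(\sqrt\varepsilon). \tag{18}
$$

By (6) and (16), there is $\kappa=K\sqrt\varepsilon$ with $|\gamma_j-\pi|\le\kappa$ at every bus. If $\pi(t)-\pi(s)>2\kappa$, then (5) gives $P(t)\ge P(s)$ entrywise. Therefore

$$
\pi(t)-\pi(s)>2\kappa\quad\Longrightarrow\quad\dot\pi(s)\ge\dot\pi(t)-\varepsilon|t-s| . \tag{19}
$$

By continuity, this holds for all $s$ and $t$.

For the upper bound, suppose $\pi(t_0+W)-\pi(t_0)=Wb$ with $b\ge\sqrt{2J\varepsilon}$. Decreasing prices are treated symmetrically. For small $\varepsilon$, we have $Wb>3\kappa$. Apply the mean value theorem after the last time in this window at which $\pi=\pi(t_0)+3\kappa$. It gives a time $t_1$ in the window with

$$
\pi(t_1)\ge\pi(t_0)+3\kappa,\qquad \dot\pi(t_1)\ge b-3\kappa/W .
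$$

Put $b'=b-3\kappa/W-\varepsilon W=b-o(\sqrt\varepsilon)$. By (19), we have $\dot\pi(s)\ge b'-\varepsilon(t_0-s)$ whenever $s\le t_0$ and $\pi(s)<\pi(t_0)+\kappa$. Going backward from $t_0$, the latter condition persists while this lower bound is nonnegative. Hence

$$
\pi(t_0)-\pi(t_0-b'/\varepsilon)\ge\frac{b'^2}{2\varepsilon}.
$$

Between these two times, each $p_j$ changes by at most $b'=O(\sqrt\varepsilon)$. By the observation after (16), any joint limit of the two prices lies in a single price interval. So the left side is at most $J+o(1)$, uniformly over trajectories. This gives $b\le(1+o(1))\sqrt{2J\varepsilon}$.

For the lower bound, let $[\pi^-,\pi^+]$ be the price interval at $p_0$, and let $P^*$ be an optimal load vector there. Ramp all injections at rate $\varepsilon$ from $p_0-r\mathbf 1$ to $p_0+r\mathbf 1$, with a small fixed $r>0$. Shift time so that $p=p_0+\varepsilon t\mathbf 1$ during the ramp. Both $\pi^-$ and $\pi^+$ belong to $\partial f_j(P_j^*)+N_{\Omega_j}(P_j^*)$ for every $j$. Hence (5) gives

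$$
\begin{aligned}
\pi>\pi^-+\kappa\ &\Longrightarrow\ P\ge P^*\ \Longrightarrow\ \dot\pi\le\varepsilon t,\\
\pi<\pi^+-\kappa\ &\Longrightarrow\ P\le P^*\ \Longrightarrow\ \dot\pi\ge\varepsilon t .
\end{aligned}
$$

At the start of the ramp, $\dot\pi=0>\varepsilon t$, so $\pi\le\pi^-+\kappa$. The first implication preserves this inequality until $t=0$. It then gives $\pi(t)\le\pi^-+\kappa+\varepsilon t^2/2$.

The second implication therefore applies until $t_*=\sqrt{2(J-2\kappa)/\varepsilon}$. The average of $\dot\pi$ over $[t_*-W,t_*]$ is at least $\varepsilon(t_*-W)=(1-o(1))\sqrt{2J\varepsilon}$. Together with (18), this proves (17). ∎

## 5. Case studies

Both examples are solved analytically.

### 5.1. A common tiered tariff

Take any network without line limits, with $\Omega_j=[-1,1]$ and $\mathcal U=[-\frac12,\frac12]^n$. Give every bus the cost used in the simulations of [1]. It equals $P_j^2/2$ for $|P_j|\le0.2$ and $P_j^2-0.02$ otherwise.

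At the optimum, every load equals the mean injection. When the mean injection is $0.2$, the price interval is $[0.2,0.4]$, and no price interval is longer. By Theorem 4, the worst averaged deviation is asymptotic to $\sqrt{0.4\,\varepsilon}/\bar D$. With the smooth cost $P_j^2/2$, part 4 of Theorem 3 gives $O(\varepsilon)$. The ratio of the tiered deviation to the smooth one thus grows without bound as ramps become slower.

### 5.2. A price jump created by congestion

Take two buses joined by a line with $B=1$. Let $\Omega_j=[-20,20]$, $\mathcal U=[-5,5]^2$, and

$$
f_1(P_1)=\tfrac12P_1^2,\qquad f_2(P_2)=|P_2|+\tfrac12P_2^2 .
$$

Without a line limit, the price solves $\pi+\operatorname{sign}(\pi)[|\pi|-1]_+=p_1+p_2$. The equilibrium is Lipschitz in $p$, so $\operatorname{Err}(\varepsilon)=O(\varepsilon)$. The smooth load responds while the other one is stuck.

Now impose $|\phi_1-\phi_2|\le1$. At $p=(4,-1)$, the line is congested and the optimal load is $(3,0)$. The price at bus 1 is $3$, while the price at bus 2 can take any value in $[-1,1]$. Part 1 of Theorem 4 gives $\operatorname{Err}_\omega(\varepsilon)=\Theta(\sqrt\varepsilon)$. Limiting a single line has changed the order of the frequency deviation.

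## 6. Conclusion

For the controller of [1], started in steady state with strictly feasible injections, ramps of rate $\varepsilon$ cause frequency deviations and line overloads of order at most $\sqrt\varepsilon$ under separable convex costs. The frequency attains this order when the sum of the nodal prices jumps inside the operating set, and does not attain it when the prices are unique throughout. Without line limits, the leading constant for the averaged system frequency depends only on the largest price jump, when it is interior, and on the mean damping. The exact constant under congestion and the extension to nonlinear power flows are not settled here.

## References

[1] Z. Wang, F. Liu, C. Zhao, Z. Ma, W. Wei, Distributed optimal load frequency control considering nonsmooth cost functions, arXiv:1906.02379.

[2] C. Zhao, U. Topcu, N. Li, S. Low, Design and stability of load-side primary frequency control in power systems, IEEE Trans. Autom. Control 59 (2014).

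[3] E. Mallada, C. Zhao, S. Low, Optimal load-side control for frequency regulation in smart grids, IEEE Trans. Autom. Control 62 (2017).

[4] X. Zeng, P. Yi, Y. Hong, L. Xie, Distributed continuous-time algorithms for nonsmooth extended monotropic optimization problems, SIAM J. Control Optim. 56 (2018).

[5] Z. Wang, S. Mei, F. Liu, S. H. Low, P. Yang, Distributed load-side control: coping with variation of renewable generations, Automatica 109 (2019).

[6] H. D. Nguyen, T. L. Vu, K. Turitsyn, J.-J. Slotine, Contraction and robustness of continuous time primal-dual dynamics, arXiv:1803.05975.

[7] X. Chen, C. Zhao, N. Li, Distributed automatic load-frequency control with optimality in power systems, arXiv:1811.00892.

[8] A. Davydov, V. Centorrino, A. Gokhale, G. Russo, F. Bullo, Time-varying convex optimization: a contraction and equilibrium tracking approach, arXiv:2305.15595.

[9] A. Simonetto, Time-varying convex optimization via time-varying averaged operators, arXiv:1704.07338.

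[10] W. P. Heath, S. Das, J. Carrasco, Multipliers for forced Lurye systems with slope-restricted nonlinearities, arXiv:2512.24453.

[11] G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968).

[12] I. Amemiya, T. Ando, Convergence of random products of contractions in Hilbert space, Acta Sci. Math. (Szeged) 26 (1965).

[13] E. Landau, Einige Ungleichungen für zweimal differentiierbare Funktionen, Proc. London Math. Soc. (2) 13 (1914).

[14] A. Bisoffi, M. Da Lio, A. R. Teel, L. Zaccarian, Global asymptotic stability of a PID control system with Coulomb friction, IEEE Trans. Autom. Control 63 (2018).

[15] X. Liu, V. Dvorkin, Online electricity pricing from frequency measurements, arXiv:2604.09931.

[16] H. Brezis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.
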